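# Unraveling of Dynamic Mechanisms With Exit Option Under Limited Commitment and Permanent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal provides a costless service, over an infinite horizon, to an agent whose positive private value follows an exogenous Markov process. The agent may exit for good in any period. The principal may use messages, lotteries and transfers within a period, but cannot commit to later terms. We show that, under moment bounds and permanent shocks to the value, every equilibrium that serves the agent until the relationship ends does end it with probability one. If the value is a multiplicative random walk, survival decays exponentially, although the commitment optimum loses no agent after the first period. For geometric Brownian values with volatility $\sigma$, growth-adjusted discount rate $r$ and a finite initial fourth moment, the long-run exit rate in every such equilibrium is $\sigma\sqrt r\,(\sigma^2/r)^{o(1)}$ as $\sigma^2/r\to0$. This holds uniformly over period lengths up to $(\log 2)/r$. For random walks with positive densities, we prove that the posted-price game with public randomization has an equilibrium.

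**Keywords:** dynamic mechanism design · limited commitment · optimal stopping · positive selection

## 1 Introduction

Mechanism design usually assumes that the designer is bound by the rules she announces. In subscriptions and leases, neither side is bound for long. The customer may leave, and the provider may revise her terms. This paper asks how long such a relationship can last when the customer's value changes privately.

Zhang and Zhu (2019) study an agent with a Markovian private state who decides in each period both what to report and whether to exit. They emphasize that the two decisions are coupled. Their principal has full commitment, and they leave open the revision of terms that the agent can anticipate. We keep the exit option and remove the principal's commitment altogether.

There is a good reason to expect that little changes. Tirole (2016) shows that with a constant private value, irreversible exit substitutes for commitment. The agents who accept the monopoly price are those with high values. The same price remains optimal for them, so nobody leaves after the first period. Likewise, if the value is a multiplicative random walk and the principal can commit, there is an optimal mechanism in which nobody leaves after the first period.

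We show that this stability is lost when permanent shocks and lack of commitment occur together. Service is costless and the value is positive, so every exit is inefficient. Call a mechanism a *stopping mechanism* if it serves the agent until the relationship ends. Our results hold in every equilibrium, for any class of one-period rules that includes posted prices, provided the principal observes whatever the mechanism carries into the next period.

1. For Markov values with moment bounds and permanent shocks (Assumptions 1 and 2), a stopping mechanism ends with probability one (Theorem 1).
2. For a nondegenerate multiplicative random walk with the same moment bounds, the expected share of service lost by surviving agents stays bounded away from zero. Survival in a stopping mechanism decays exponentially (Theorem 2).
3. For geometric Brownian values with small $\sigma^2/r$ and a finite initial fourth moment, the exit rate of a stopping mechanism is $\sigma\sqrt r$ up to subpolynomial factors, for all period lengths up to $(\log2)/r$. For posted prices the factors are powers of a logarithm (Theorem 3).

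The rate has a simple explanation for posted prices. Over the horizon $1/r$, a value moves by a fraction of about $\varepsilon=\sigma/\sqrt r$. If much less than a fraction $\varepsilon$ of the survivors were that close to leaving, a price increase of order $\varepsilon$ would pay. So about that fraction is always near the margin, and a share of it leaves within time $1/r$. This suggests the rate $\varepsilon r=\sigma\sqrt r$.

The main difficulty is to show that richer mechanisms cannot escape. The principal might let the price track the agent's reports, so that she never has to lose him. We rule this out with deviations that couple reporting and stopping.

### 1.1 Related Work

Kruse and Strack (2015) and Zhang and Zhu (2019) study the implementation of stopping decisions under commitment. The commitment optimum for multiplicative processes is known from Kakade et al. (2013), Pavan et al. (2014) and Bergemann and Strack (2015). Lemma 2 applies their reduction to the static problem of Myerson (1981) after each history.

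The closest work is Tirole (2016). Besides the constant-value result, he studies shocks and shifting preferences, and identifies environments in which time consistency fails. Board and Pycia (2014) and Buehler and Eschenbaum (2021) give related results for constant values. Limited commitment with changing private values has been studied with two types (Kennan 2001; Battaglini 2007) and with two periods (Deb and Said 2015; Banchio and Yang 2021). Bester and Strausz (2001) and Doval and Skreta (2022) provide revelation principles, and our one-period rules are of the kind used in the latter paper. We know of no earlier result that establishes termination, or its rate, across all such mechanisms and equilibria.

Three further ideas have antecedents. Misreporting and then leaving is the take-the-money-and-run deviation of Laffont and Tirole (1988). Reporting a simulated Markov path is used by Renault et al. (2013). Chawla et al. (2014) study pricing to a buyer who quits as soon as the price exceeds his value. In our analysis, that buyer supplies a lower bound on equilibrium profit.

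### 1.2 Organization

Section 2 describes the environment and Section 3 the principal-agent problem. Section 4 derives three consequences of incentive compatibility. Section 5 contains the main results and compares them with benchmarks. Section 6 concludes. Proofs are in the Appendix.

## 2 Dynamic Environment

There is a principal (she) and an agent (he). Time is $t=0,1,\dots$, and the discount factor is $\delta\in(0,1)$. The agent privately observes a state $\theta_t\in\Theta\subseteq(0,\infty)$, with $\mathbb E\theta_0<\infty$. Given allocations $a_t\in[0,1]$ and payments $p_t\in\mathbb R$, the agent and the principal receive, respectively,
$$(1-\delta)\sum_t\delta^t(\theta_ta_t-p_t)\qquad\text{and}\qquad(1-\delta)\sum_t\delta^tp_t .$$
All spaces are standard Borel.

**Definition 1 (Mechanism).** A mechanism generates growing public histories $h_t$, where $h_0$ is independent of $\theta_0$. The relationship is active at $t=0$. In an active period the agent sees $(h_t,\theta_t)$ and does one of the following.

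- He exits. The relationship ends and $a_t=p_t=0$.
- He sends a message. A kernel maps $h_t$ and the message to $h_{t+1}$, which records $a_t$, $p_t$, whether the relationship remains active, and any further signals.

After the relationship ends, allocations and payments are zero.

The principal observes $h_t$. A message may be recorded fully, with noise, or not at all. Let $\tau\le\infty$ be the last active period, and let $A_t=\{\tau\ge t\}$.

A *stopping mechanism* has $a_t=1$ for all $t<\tau$. A *posted-price mechanism* is a stopping mechanism in which each active $h_t$ specifies a price and the only message is to pay it and stay. An infinite price means termination.

### 2.1 Markovian Dynamics

The state is a Markov process. Its kernels may depend on time but not on the mechanism.

**Assumption 1 (Moment Bounds).** There is $B\ge1$ such that, for all $t,j\ge0$ and all states,
$$\mathbb E[\theta_{t+j}\mid\theta_t]\le B\theta_t,\qquad \mathbb E[\theta_{t+1}^2\mid\theta_t]\le B\theta_t^2,\qquad \mathbb E[\theta_{t+1}^{-1}\mid\theta_t]\le B\theta_t^{-1}.$$

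**Assumption 2 (Permanent Shocks).** There is $\pi>0$ with the following property. For every $K$ there is $H\ge1$ such that two independent copies $\theta,\theta'$ of the process, started from any common state at any date $t$, satisfy $\Pr(\theta_{t+H}\ge K\theta'_{t+H})\ge\pi$.

The state is a *random walk* if $\Theta=(0,\infty)$ and $\theta_{t+1}=\theta_t\xi_{t+1}$. Here the shocks are i.i.d. copies of a positive, nonconstant $\xi$, independent of $\theta_0$, with $\mathbb E\xi=1$ and $\mathbb E[\xi^2+\xi^{-1}]<\infty$. Both assumptions then hold, the second with $\pi=1/3$ by the central limit theorem. The walk is *Gaussian* if $\log\xi\sim\mathcal N(-s^2/2,s^2)$.

The condition $\mathbb E\xi=1$ is a normalization. A growth factor $g<1/\delta$ is removed by passing to $(\theta_t/g^t,\,p_t/g^t,\,\delta g)$.

## 3 Dynamic Principal-Agent Problem

Let $i_t$ consist of $h_t$ and the agent's past states and messages. We call $(i_t,\theta_t)$ an *information state* and write $\mathcal F_t$ for the $\sigma$-field it generates. A mechanism comes with a prescribed strategy for the agent. Strategies may use private randomization.

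**Definition 2 (Dynamic Incentive Compatibility).** A mechanism is dynamic incentive-compatible (DIC) if two conditions hold. Under the prescribed strategy, expected discounted absolute payments are finite, both ex ante and from every information state. From no information state does another strategy with finite expected discounted absolute payments give the agent more.

Under the prescribed strategy, define
$$P_t=(1-\delta)\sum_{j\ge0}\delta^j\,\mathbb E[p_{t+j}\mid\mathcal F_t],\qquad \Pi_t=\mathbb E[P_t\mid h_t],$$
$$\Lambda_t=(1-\delta)\sum_{j\ge0}\delta^j\,\mathbb E[1-a_{t+j}\mid\mathcal F_t],\qquad L_t=\mathbb E[\Lambda_t\mid A_t].$$
Thus $\Pi_t$ is the principal's continuation profit. The *shortfall* $L_t$ is the discounted share of future service that the survivors expect to lose. We set $L_t=1$ if $\Pr(A_t)=0$.

Let $\bar F_t(z)=\Pr(\theta_t\ge z\mid h_t)$, and let $R_t=\sup_z z\bar F_t(z)$ be the static monopoly revenue under the principal's belief. By definition,
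$$\Pr(\theta_t>KR_t\mid h_t)\le1/K\qquad\text{for all }K>0.\tag{1}$$

### 3.1 Limited Commitment

In a *game without commitment*, the principal offers a one-period rule in each active period. A rule is a message set and a kernel as in Definition 1. She chooses from a given class that contains all nonnegative posted prices. An *equilibrium* is a perfect Bayesian equilibrium with finite expected discounted absolute payments. We use only one consequence of her sequential rationality.

**Definition 3 (Self-Enforcement).** A DIC mechanism is self-enforcing if, for every $t$, almost surely on $A_t$, every sequence of prices $q_0,q_1,\ldots\ge0$ satisfies
$$\Pi_t\ \ge\ (1-\delta)\sum_{j\ge0}\delta^jq_j\Pr\big(\theta_{t+i}>q_i\text{ for all }0\le i\le j\mid h_t\big).\tag{2}$$

Taking $q_j=0$ for $j\ge1$ gives
$$\Pi_t\ge(1-\delta)R_t.\tag{3}$$

**Proposition 1.** *Every equilibrium of a game without commitment induces a self-enforcing mechanism.*

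*Proof.* See Appendix A.

**Proposition 2.** *Suppose that the state is a random walk and that $\theta_0$ and $\xi$ have strictly positive densities on $(0,\infty)$. Then the game in which the principal posts prices in $[0,\infty]$, with public randomization at the start of each period, has an equilibrium.*

*Proof.* See Appendix B.

By Proposition 1, a result about all self-enforcing mechanisms covers all equilibria of all these games. Proposition 2 shows that the class is not empty.

## 4 Implications of Incentive Compatibility

In the first deviation, the agent acts on a simulated path of states. He exits if the payments attached to that path become large relative to his true state.

**Lemma 1.** *Suppose that Assumption 1 holds. In a DIC mechanism, almost surely on $A_t$,*
$$\Pi_t\le P_t+B\Lambda_t\,\mathbb E[\theta_t\mid h_t],\tag{4}$$
$$\delta^H\,\mathbb E\big[(P_{t+H}-B\theta'_{t+H})^+\mid\mathcal F_t\big]\le B\theta_t\Lambda_t\qquad(H\ge1).\tag{5}$$
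*Here $\theta'$ is a copy of the state process that starts at $\theta'_t=\theta_t$ and is otherwise independent of play.*

*Proof.* See Appendix C.

For a random walk, put $M_j=\theta_{t+j}/\theta_t$ and
$$D_t=(1-\delta)\sum_{j\ge0}\delta^j\,\mathbb E[M_ja_{t+j}\mid\mathcal F_t]\in[0,1],\qquad\lambda_t=1-D_t .$$
The agent's continuation payoff is $\theta_tD_t-P_t$, and $\lambda_t$ is a value-weighted version of $\Lambda_t$.

**Lemma 2.** *Consider a random walk and a DIC mechanism. Given $h_t$, the agent's continuation payoff is a convex function $V_t(\theta_t)\ge0$ of his state alone, with subgradient $D_t$. For almost every active $h_t$, we have $\Pi_t\le R_t$, and every information state with public history $h_t$ satisfies*
$$\Pi_t\le P_t+\lambda_tR_t,\qquad(R_t-\theta_t)D_t\le R_t-\Pi_t.\tag{6}$$

*Proof.* See Appendix D.

If profit is close to $R_t$, then (6) forces a large loss of service on states somewhat below $R_t$. Those states might be very unlikely at $h_t$. The next lemma transfers their loss to the path of play.

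**Lemma 3.** *Consider a random walk and a DIC mechanism. Fix $k\in(0,1)$, $H\ge1$ and $n=t+H$. Let $\xi^*$ have the law defined by $\mathbb Ef(\xi^*)=\mathbb E[\xi f(\xi)]$. Let $Q$ be the law of play when $\xi_{t+1},\dots,\xi_n$ are replaced by independent copies of $k^{-1/H}\xi^*$, with the mechanism and the strategy unchanged. Then*
$$\lambda_t\ \ge\ \delta^H\,\mathbb E_Q\!\left[1-\frac{V_n(\theta_n)-V_n(k\theta_n)}{(1-k)\theta_n}\ \middle|\ \mathcal F_t\right].\tag{7}$$
*The function $V_n$ is that of the original environment, and the integrand lies in $[0,1]$.*

*Proof.* See Appendix E.

## 5 Unraveling

### 5.1 Termination

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathbb E[\theta_0^2+\theta_0^{-1}]<\infty$. Then every self-enforcing stopping mechanism has $\tau<\infty$ almost surely.*

*Proof.* See Appendix F.

The theorem holds at every discount factor. It needs neither monotone kernels nor full support. For random walks the conclusion is quantitative, and it also covers mechanisms that ration or suspend service.

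**Theorem 2.** *Suppose that the state is a random walk. There is $c>0$, depending only on $\delta$ and the law of $\xi$, such that every self-enforcing mechanism has $L_t\ge c$ for all $t$. If it is a stopping mechanism, then*
$$\Pr(\tau\ge t)\le5e^{-c(1-\delta)t/2}.$$

*Proof.* See Appendix G.

Thus no amount of past selection produces a group of agents who can be served efficiently from then on.

### 5.2 The Exit Rate

For a Gaussian walk, put
$$\varepsilon=\frac{s}{\sqrt{1-\delta}},\qquad\ell=\log\frac1\varepsilon .$$

**Theorem 3.** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds. Suppose that the state is a Gaussian walk with $\delta\ge1/2$ and $0<\varepsilon\le\varepsilon_0$. Then every self-enforcing mechanism has these properties for all $t$.*

*(i) If $\mathbb E\theta_0^4<\infty$, then, with $c_0>0$ depending only on the law of $\theta_0$,*
$$\Pr(\tau\ge t)\ge c_0\exp\big(-C\sqrt\ell\;\varepsilon(1-\delta)t\big).$$

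*(ii) The shortfall satisfies $L_t\ge\varepsilon e^{-C\ell^{2/3}}$. For a stopping mechanism,*
$$\Pr(\tau\ge t)\le5\exp\big(-e^{-C\ell^{2/3}}\varepsilon(1-\delta)t\big).$$

*(iii) For a posted-price mechanism,*
$$\Pr(\tau\ge t)\le2\exp\big(-C^{-1}\ell^{-3/2}\,\varepsilon(1-\delta)t\big).$$

*Proof.* See Appendix H.

A driftless geometric Brownian motion observed at intervals $\Delta$ is a Gaussian walk with $s=\sigma\sqrt\Delta$. Let $\delta=e^{-r\Delta}$. If $r\Delta\le\log2$, then $r\Delta/2\le1-\delta\le r\Delta$, and Theorem 3 gives the following law.

**Corollary 1.** *Suppose that $0<r\Delta\le\log2$ and $\mathbb E\theta_0^4<\infty$. In every self-enforcing stopping mechanism, the lower and upper limits of $-\log\Pr(\tau\ge t)/(t\Delta)$ as $t\to\infty$ are both*
$$\sigma\sqrt r\;(\sigma^2/r)^{o(1)}\qquad\text{as }\sigma^2/r\to0 .$$
*The $o(1)$ is uniform over $\Delta$, the initial law and the mechanism.*

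The exit rate is therefore essentially of first order in the volatility. It is far larger than the variance rate $\sigma^2$.

### 5.3 Case Studies

*Commitment.* For a random walk, Lemma 2 bounds the profit of any DIC mechanism by $R_0$. Let $z$ be a monopoly price for $\theta_0$. Charging $z/(1-\delta)$ at date 0 and nothing afterwards attains $R_0$, and nobody exits after date 0.

*Constant states.* If $\theta_t\equiv\theta_0$, posting $z$ forever is self-enforcing, and nobody exits after date 0. This is Tirole's benchmark.

*Transitory shocks.* Let the states be i.i.d. and nonconstant on $[\underline\theta,\bar\theta]\subset(0,\infty)$, with mean $\mu$. At the constant price $p=(1-\delta)\underline\theta+\delta\mu$, staying forever gives $(1-\delta)(\theta_t-\underline\theta)\ge0$, so it is optimal. The right side of (2) is at most $R_0<\mu$. For $\delta$ near one the mechanism is therefore self-enforcing and never ends. Assumption 1 holds here, so Assumption 2 cannot be dropped from Theorem 1.

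*Posted exit prices.* Suppose that a court enforces a bounded payment $\rho(\tau)$ to the agent, like the state-independent terminal payment of Zhang and Zhu. Then
$$\delta^\tau\rho(\tau)=\rho(0)-\sum_{t<\tau}\delta^t\big[\rho(t)-\delta\rho(t+1)\big],$$
where the left side is zero if $\tau=\infty$. The schedule amounts to a lump sum and a known surcharge for each continuation. If the principal may post any real price, adding the surcharge to her prices returns us to a game without commitment. Enforcing exit prices alone therefore does not prevent unraveling.

## 6 Conclusion

Irreversible exit substitutes for commitment when the agent's value is constant. Under our moment bounds and permanent shocks, it no longer keeps the relationship alive: every self-enforcing stopping mechanism ends. For geometric Brownian values with small volatility, all such mechanisms have the same exit rate up to subpolynomial factors.

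We have not determined those factors. We have proved existence of equilibrium only for the posted-price game. The results do not cover states that respond to past allocations, or intermediaries that store reports out of the principal's sight.

## Appendix

### A Proof of Proposition 1

The principal's strategy and the rules she offers define a mechanism, with the current offer included in $h_t$. The agent's sequential rationality gives DIC.

Her offer carries no information about the state beyond the earlier public history, and almost every offer she makes is optimal. Hence $\Pi_t$ is almost surely at least her payoff from posting $q_0,q_1,\dots$ from period $t$ on. After this deviation, an agent with $\theta_{t+i}>q_i$ strictly prefers to stay, because he can take the current surplus and exit one period later. Any other agent who stays pays a nonnegative price. This gives (2). ∎

### B Proof of Proposition 2

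We use self-generation (Abreu et al. 1990), with public randomization playing the role it has in Harris et al. (1995).

*Values.* For a list of thresholds $\beta=(b_0,\dots,b_{t-1})\in[0,\infty]^t$, let $m(\beta)=\Pr(\theta_i\ge b_i\text{ for all }i<t)$. This function is continuous, and it is positive when all thresholds are finite. We multiply the principal's continuation payoff by $m(\beta)$.

Let $\mathcal V$ be the set of nondecreasing 1-Lipschitz functions on $[0,\infty)$ that vanish at 0, with the topology of locally uniform convergence. Then $X=[0,\mathbb E\theta_0/(1-\delta)]\times\mathcal V$ is compact, convex and metrizable. Call a correspondence $\beta\mapsto\mathcal E(\beta)\subseteq X$ *regular* if it has nonempty convex values and a closed graph for each length of $\beta$.

*Responses.* Fix a regular $\mathcal E$. A *response* to a price $p<\infty$ at $\beta$ is a triple $(b,\Pi',V')$ with $b<\infty$, $(\Pi',V')\in\mathcal E(\beta,b)$ and
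$$(1-\delta)(b-p)+\delta\,\mathbb EV'(b\xi)=0.\tag{8}$$
This implies $(1-\delta)p\le b\le p$. A response to $p=\infty$ has $b=\infty$ and any $(\Pi',V')\in\mathcal E(\beta,\infty)$.

Responses to finite prices exist. For each $b$, the left side of (8) ranges over a compact interval, and this interval has a closed graph in $b$. It is nonpositive at $b=0$ and nonnegative at $b=p$. The set of $b$ where it meets $(-\infty,0]$ and the set where it meets $[0,\infty)$ are closed and nonempty, and they cover $[0,p]$. Hence they intersect.

The *value* of a price and a response is the point of $X$ given by
$$\Pi=(1-\delta)p\,m(\beta,b)+\delta\Pi',\qquad V(\theta)=\big[(1-\delta)(\theta-p)+\delta\,\mathbb EV'(\theta\xi)\big]^+ .$$
For $p=\infty$ it is $(\delta\Pi',0)$. Current revenue is at most $b\Pr(\theta_t\ge b)$, which is at most $\mathbb E\theta_0$ and tends to zero as $b\to\infty$. Also $V=0$ on $[0,b]$. So the responses have a compact graph over $(\beta,p)$, and the value is continuous on it.

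*Iteration.* Let $\underline\Pi(\beta)$ be the supremum over $p$ of the smallest $\Pi$ among responses to $p$. It is lower semicontinuous. Let $\mathcal C(\beta)$ be the set of pairs of a price and a response with $\Pi\ge\underline\Pi(\beta)$. It has a closed graph, and it is nonempty because it contains a pair that maximizes $\Pi$.

Let $\mathcal B\mathcal E(\beta)$ be the set of expected values of lotteries on $\mathcal C(\beta)$. By weak compactness of lotteries, $\mathcal B\mathcal E$ is regular. Enlarging $\mathcal E$ adds responses and lowers $\underline\Pi$, so $\mathcal B$ is monotone.

Put $\mathcal E_0\equiv X$ and $\mathcal E_{n+1}=\mathcal B\mathcal E_n$. These correspondences decrease to a regular $\mathcal E$. By compactness, $\underline\Pi_n\uparrow\underline\Pi$ and $\mathcal C_n\downarrow\mathcal C$, where the limits are the objects defined from $\mathcal E$. Each $e\in\mathcal E(\beta)$ is the expected value of a lottery on $\mathcal C_n(\beta)$ for every $n$. Taking a weak limit, it is the expected value of a lottery on $\mathcal C(\beta)$.

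*Strategies.* Play keeps track of $\beta$ and a promise $e\in\mathcal E(\beta)$, starting from any promise at the empty list. The public signal draws a pair from the lottery just found, and the principal posts its price. If she posts another price, play uses a response to that price with the smallest $\Pi$. The agent stays exactly when $\theta_t\ge b$, and the next promise is $(\Pi',V')$. Both selections can be made Borel, because the relevant graphs are Borel with compact sections (Kechris 1995, Theorem 18.18). Beliefs follow Bayes' rule at every active history.

The promises obey the payoff recursion, with $\Pi$ bounded and $V(\theta)\le\theta$. They are therefore the true payoffs. The agent's threshold solves his Bellman equation. A one-shot deviation gives the principal at most $\underline\Pi(\beta)$, and her weighted stage payoffs are bounded, so no deviation is profitable. Finally, prices are nonnegative and the agent's payoff is nonnegative, so $0\le P_t\le\theta_t$. ∎

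### C Proof of Lemma 1

Consider an agent at an information state with current state $x$. Put $\mu_j=\mathbb E[\theta_{t+j}\mid\theta_t=x]\le Bx$ and $W=(1-\delta)\sum_j\delta^j\mu_j$. His prescribed strategy gives at most $W-P_t$.

Let $\iota$ be any information state with the same public history. The agent can simulate an independent path of states from $\iota$ and play the prescribed strategy along it. Allocations and payments then have the law they have from $\iota$, and they are independent of his true future states. He earns
$$(1-\delta)\sum_j\delta^j\mu_j\,\mathbb E[a_{t+j}\mid\iota]-P_t(\iota)\ \ge\ W-Bx\Lambda_t(\iota)-P_t(\iota).\tag{9}$$
DIC gives $P_t\le P_t(\iota)+Bx\Lambda_t(\iota)$. Averaging over the deviator's information state given $h_t$, with $\iota$ fixed, proves (4).

Now let $\iota$ be his own information state. Write $\theta$ for the simulated path, which drives play, and $\theta'$ for the true path. At date $n=t+H$, his payoff from continuing the simulation is at most $B\theta'_n-P_n$, and he knows this number. Let him exit if it is negative. This adds at least $\delta^H\mathbb E[(P_n-B\theta'_n)^+\mid\mathcal F_t]$ to (9). The total cannot exceed $W-P_t$, which proves (5). ∎

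### D Proof of Lemma 2

An agent with state $x$ can copy any information state $(i,y)$ with the same public history. He follows the strategy prescribed from $(i,y)$ and multiplies all his states by $y/x$. This earns $xD_t(i,y)-P_t(i,y)$. By DIC, his payoff is the maximum of these affine functions, and his own one attains it. So $V_t$ is well defined and convex, with subgradient $D_t$. The exit option gives $V_t\ge0$.

For $u\in(0,1)$, let $z(u)\in[0,\infty]$ be the infimum of the states at which the right derivative of $V_t$ is at least $u$. Then
$$D_t\ge u\ \Rightarrow\ \theta_t\ge z(u),\qquad D_t<u\ \Rightarrow\ \theta_t\le z(u).\tag{10}$$
Since $V_t(x)=V_t(0+)+\int_0^1(x-z(u))^+du$, we get
$$P_t=\theta_tD_t-V_t(\theta_t)=\int_0^{D_t}z(u)\,du-V_t(0+).$$
Let $y(u)=\Pr(D_t\ge u\mid h_t)$. By (10), $y(u)\le\bar F_t(z(u))$. With the convention $\infty\cdot0=0$,
$$\Pi_t=\int_0^1z(u)y(u)\,du-V_t(0+),\qquad z(u)y(u)\le R_t.\tag{11}$$
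Thus $\Pi_t\le R_t$. Bounding the integrand by $z(u)$ for $u\le D_t$, and by $R_t$ otherwise, gives the first inequality in (6). The second follows from $P_t\le\theta_tD_t$. ∎

### E Proof of Lemma 3

For a date $v$ with given $i_v$, and for $x,y>0$, define
$$g_v(x,y)=1-\frac{xD_v(i_v,y)-P_v(i_v,y)-V_v(kx)}{(1-k)x}.$$
After the relationship ends, $D=P=V=0$ and $g=1$.

*Monotonicity.* If $y<y'\le x$, Lemma 2 gives $D_v(y')\ge D_v(y)$ and $V_v(y')\ge y'D_v(y)-P_v(y)$. Hence
$$xD_v(y')-P_v(y')=V_v(y')+(x-y')D_v(y')\ge xD_v(y)-P_v(y).$$
So $g_v(x,\cdot)$ is nonincreasing on $(0,x]$. Also $g_v(x,x)\in[0,1]$, because the slopes of $V_v$ lie in $[0,1]$.

*One step.* Write $\xi=\xi_{v+1}$. By the definitions,
$$xD_v-P_v=\mathbb E\big[(1-\delta)(xa_v-p_v)+\delta(x\xi D_{v+1}-P_{v+1})\mid\mathcal F_v\big].$$
An agent with state $kx$ can act as $(i_v,\theta_v)$ for one period and optimally afterwards. Hence
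$$V_v(kx)\ge\mathbb E\big[(1-\delta)(kxa_v-p_v)+\delta V_{v+1}(kx\xi)\mid\mathcal F_v\big].$$
To meet the integrability requirement of Definition 2, let him exit at $v+1$ whenever his expected absolute payments from there exceed a cutoff. The inequality then follows by monotone convergence as the cutoff grows.

Subtracting, and using $a_v\le1$ and $\mathbb E\xi=1$, gives
$$g_v(x,\theta_v)\ge\delta\,\mathbb E\big[\xi\,g_{v+1}(x\xi,\theta_v\xi)\mid\mathcal F_v\big].\tag{12}$$

*Iteration.* Let $\gamma=k^{-1/H}>1$ and $G_j=g_{t+j}(\gamma^{H-j}\theta_{t+j},\theta_{t+j})\ge0$. For $j<H$, apply (12) with $v=t+j$ and $x=\gamma^{H-j}\theta_v$. By monotonicity, we may replace the second argument $\theta_v\xi$ with $\gamma\theta_v\xi\le x\xi$. Since $\xi$ is independent of $i_{v+1}$, this gives
$$G_j\ge\delta\,\mathbb E_Q[G_{j+1}\mid\mathcal F_{t+j}].$$
Finally, $G_0=g_t(\theta_t/k,\theta_t)=\lambda_t$, and $G_H$ is the integrand in (7). ∎

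### F Proof of Theorem 1

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold. For every $\alpha>0$ there are $H\ge1$ and $c'>0$, depending only on $\alpha$, $\delta$ and the kernels, such that in every DIC mechanism*
$$\Pr(P_{t+H}\ge\alpha\theta_{t+H}\mid A_t)\ge1-\pi/2\quad\Longrightarrow\quad L_t\ge c'.$$

*Proof.* Take $H$ from Assumption 2 with $K=2B/\alpha$. Put $n=t+H$ and $b=\pi/(4B^H)$. Markov's inequality for $\theta_t/\theta_n$ gives $\Pr(\theta_n<b\theta_t\mid A_t)\le\pi/4$. Given $A_t$, the three inequalities
$$P_n\ge\alpha\theta_n,\qquad B\theta_n'\le\alpha\theta_n/2,\qquad\theta_n\ge b\theta_t$$
therefore hold together with probability at least $\pi/4$. They imply $P_n-B\theta'_n\ge\alpha b\theta_t/2$. Dividing (5) by $\theta_t$ and averaging gives $L_t\ge\delta^H\alpha b\pi/(8B)$. ∎

Fix $K=4/\pi$ and $\alpha=(1-\delta)/(2K)$, and take $H$ and $c'$ from Lemma 4. Suppose that $\zeta=\Pr(\tau=\infty)>0$.

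In a stopping mechanism, $\Lambda_t\le\mathbb E[\delta^{\tau-t}\mid\mathcal F_t]$ on $A_t$, with $\delta^\infty=0$. Hence
$$\zeta\sum_tL_t\le\mathbb E\sum_{t\le\tau}\delta^{\tau-t}\le\frac1{1-\delta}.$$
So $L_t\to0$, and $nL_n\to0$ along a subsequence. Let $n\to\infty$ along it.

Put $J_n=\mathbb E[\theta_n^2\mid h_n]\ge R_n^2$. Integrating $\bar F_n(z)\le\min\{1,R_n/z,J_n/z^2\}$ gives
$$\mathbb E[\theta_n\mid h_n]\le R_n\big(2+\log(J_n/R_n^2)\big).$$
Recall that $\Pr(A_n)\ge\zeta$. By (1), Assumption 1 and Markov's inequality, the inequalities
$$\theta_n\le KR_n,\qquad J_n\le(2B)^n,\qquad\theta_n^{-1}\le(2B)^n$$
hold together, given $A_n$, with probability at least $1-\pi/4-o(1)$. They imply $J_n/R_n^2\le K^2(2B)^{3n}$, and so $\mathbb E[\theta_n\mid h_n]\le C_1nR_n$ for a constant $C_1$.

Since $nL_n\to0$, we also have $BC_1n\Lambda_n\le(1-\delta)/2$ with conditional probability $1-o(1)$. On the intersection of these events, (3) and (4) give
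$$P_n\ge(1-\delta)R_n/2\ge\alpha\theta_n .$$
Finally, $\Pr(A_n\mid A_{n-H})\to1$, because both events have probabilities tending to $\zeta$. Lemma 4 gives $L_{n-H}\ge c'$ for large $n$ in the subsequence. This contradicts $L_t\to0$. ∎

### G Proof of Theorem 2

From now on, let $N=\lceil1/(1-\delta)\rceil$. Then $\delta^N\le1/e$ and $(1-\delta)N\le2-\delta$.

**Lemma 5.** *If a stopping mechanism has $L_t\ge c>0$ for all $t$, then $\Pr(\tau\ge t)\le5e^{-c(1-\delta)t/2}$.*

*Proof.* Put $S_t=\Pr(A_t)$ and $U_t=(1-\delta)\sum_{j\ge0}\delta^jS_{t+j+1}$. Then $U_t\le(1-c)S_t$, so $S_t\ge(1+c)U_t$. Therefore
$$U_{t-1}=(1-\delta)S_t+\delta U_t\ge\big(1+c(1-\delta)\big)U_t,$$
and $U_t\le e^{-c(1-\delta)t/2}$. Also $U_t\ge(1-1/e)S_{t+N}$ and $c(1-\delta)N/2\le1$. Since $e/(1-1/e)<5$, the bound follows for $t\ge N$. It is trivial for $t<N$. ∎

Take $K,\alpha,H,c'$ as in Appendix F. By dominated convergence, there is $\kappa\ge1$ with
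$$(1-\delta)\sum_j\delta^j\,\mathbb E[M_j;M_j>\kappa]\le(1-\delta)/4 .$$
Then $\lambda_n\le\kappa\Lambda_n+(1-\delta)/4$ at every date $n$. So $\lambda_n>(1-\delta)/2$ implies $\Lambda_n\ge c_1$, where $c_1=(1-\delta)/(4\kappa)$.

Let $n=t+H$, and suppose that $L_t<\pi c_1\delta^H/4$. Since $\mathbb E[\Lambda_n\mid A_t]\le\delta^{-H}L_t$, we get
$$\Pr\big(\lambda_n>(1-\delta)/2\mid A_t\big)\le\pi/4 .$$
Outside this event the relationship is active at $n$. If in addition $\theta_n\le KR_n$, then (3) and (6) give $P_n\ge(1-\delta)R_n/2\ge\alpha\theta_n$. By (1), the hypothesis of Lemma 4 holds, so $L_t\ge c'$.

Thus $L_t\ge\min\{c',\pi c_1\delta^H/4\}$ in all cases. Lemma 5 gives the survival bound. ∎

### H Proof of Theorem 3

Put $w=\varepsilon\sqrt\ell$. Throughout, $\varepsilon$ is below a sufficiently small absolute constant. For $\delta\ge1/2$ we have $\delta\ge4^{-(1-\delta)}$. Hence
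$$\delta^N\ge1/8,\qquad\varepsilon^2\le Ns^2\le3\varepsilon^2/2 .$$

**Step 1: Profit is close to the monopoly revenue.** Fix $z>0$ and use (2) with
$$q_j=z\exp\big(-w-j[(1-\delta)w+s^2/2]\big).$$
The process $X_j=\log M_j+j[(1-\delta)w+s^2/2]$ is an additive Gaussian walk with drift $(1-\delta)w$. So $\exp(-2(1-\delta)wX_j/s^2)$ is a martingale with mean one. By the maximal inequality,
$$\Pr(X_j\le-w\text{ for some }j)\le e^{-2w^2/\varepsilon^2}=\varepsilon^2 .$$
Outside this event, $\theta_t\ge z$ implies $\theta_{t+j}>q_j$ for all $j$. Using $e^{-x}\ge1-x$, we obtain
$$\Pi_t\ge z\bar F_t(z)(1-\varepsilon^2)(1-2w-\varepsilon^2/2).$$
Therefore, almost surely on $A_t$,
$$\Pi_t\ge(1-3w)R_t.\tag{13}$$
By (6), at each such history,
$$\text{every information state with }\theta_t\le(1-6w)R_t\text{ has }D_t\le1/2.\tag{14}$$

**Step 2: The two measures of lost service are comparable.** We claim that
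$$\lambda_t\le2\Lambda_t+2\varepsilon^3,\qquad\Lambda_t\le2\lambda_t+2\varepsilon^3.\tag{15}$$
For $a\in[0,1]$,
$$M_j(1-a)\le2(1-a)+M_j\mathbf 1\{M_j>2\},\qquad1-a\le2M_j(1-a)+\mathbf 1\{M_j<1/2\}.$$
Both error terms have expectation $\Pr(\mathcal N(js^2/2,js^2)>\log2)$. For $j\le3\ell/(1-\delta)$ we have $js^2\le3\ell\varepsilon^2$, so this probability is at most $\varepsilon^3$. The remaining $j$ have total weight at most $\varepsilon^3$ under the weights $(1-\delta)\delta^j$. This proves (15).

**Step 3: Proof of (i).** Let $\Psi_t=\sup_zz^2\bar F_t(z)$ on $A_t$, and let $\Psi_t=0$ otherwise. Fix an active $h_t$ at which (13) holds and the belief has a finite second moment. The supremum is then attained at some $z^*$. Put $y^*=\bar F_t(z^*)$. We first show that
$$\mathbb E[\lambda_t;\theta_t\ge z^*\mid h_t]=\int_0^1\Pr(D_t<u,\ \theta_t\ge z^*\mid h_t)\,du\le6wy^*.\tag{16}$$

Use the notation of Appendix D. By (10), the integrand is zero if $z(u)<z^*$, and it equals $y^*-y(u)$ otherwise. In the second case, $z(u)^2y(u)\le z^{*2}y^*$ and $z^*y^*\le R_t$ give $z(u)y(u)\le R_t\sqrt{y(u)/y^*}$. Hence
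$$1-\frac{y(u)}{y^*}\le2\left(1-\sqrt{\frac{y(u)}{y^*}}\right)\le2\left(1-\frac{z(u)y(u)}{R_t}\right).$$
The last expression is nonnegative for every $u$. By (11) and (13), its integral is at most $6w$. This proves (16).

Next, $\Pr(A_{t+N}^c\mid\mathcal F_t)\le\delta^{-N}\Lambda_t\le16\lambda_t+16\varepsilon^3$. The Gaussian tail bound gives $\Pr(M_N<e^{-3w})\le\varepsilon$, and $M_N$ is independent of $\mathcal F_t$. Together with (16), these imply
$$\Pr(A_{t+N},\ \theta_{t+N}\ge z^*e^{-3w}\mid h_t)\ge(1-97w)y^* .$$
Evaluating the supremum in $\Psi_{t+N}$ at $z^*e^{-3w}$ gives
$$\mathbb E[\Psi_{t+N}\mid h_t]\ge(1-103w)\Psi_t .$$
By iteration, Markov's inequality and the Cauchy–Schwarz inequality,
$$(1-103w)^j\Psi_0\le\mathbb E[\theta_{jN}^2;A_{jN}]\le\Big(\Pr(A_{jN})\;\mathbb E\theta_0^4\;e^{9\varepsilon^2j}\Big)^{1/2},$$
where we used $\mathbb E\xi^4=e^{6s^2}$. Taking $j=\lceil t/N\rceil\le(1-\delta)t+1$ proves (i), with $c_0=\Psi_0^2/(2\mathbb E\theta_0^4)$.

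**Step 4: Agents near the margin.** In Steps 4–6, fix $t$ with $\Pr(A_t)>0$ and condition all probabilities on $A_t$. For $n=t+H$, let
$$E=A_n\cap\{\theta_n\le(1+w)R_n\}.$$
If $\Pr(A_n)\ge1/2$, then (1) gives $\Pr(E)\ge w/4$. On $E$,
$$(1-7w)\theta_n\le(1-6w)R_n.\tag{17}$$

We also need a change of measure. Suppose that two laws of play differ only by a shift $d$ in the mean of each of $\log\xi_{t+1},\dots,\log\xi_n$. Put $\nu=|d|\sqrt H/s$. The density of either law with respect to the other is $e^{\nu Z-\nu^2/2}$, where $Z$ is standard normal under the latter. Since $\Pr(Z<-\sqrt{2\ell})\le\varepsilon\le w/8$, an event of probability at least $w/4$ under one law has probability at least
$$\frac w8\exp\big(-\nu\sqrt{2\ell}-\nu^2/2\big)\tag{18}$$
under the other.

**Step 5: Proof of (ii).** Take $H=N\lceil\ell^{2/3}\rceil$, so that $\delta^H\ge8^{-\lceil\ell^{2/3}\rceil}$. If $\Pr(A_n)<1/2$, then $L_t\ge\delta^H/2$, which suffices.

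Otherwise apply Lemma 3 with $k=1-14w$. Under $Q$, each log shock is shifted by $d=s^2+H^{-1}\log(1/k)$. Hence
$$\nu\le s\sqrt H+\frac{15w}{s\sqrt H}\le16\ell^{1/6}.$$
The two laws are equivalent, so (14) also holds $Q$-almost surely. By (14) and (17), on $E$ the slope of $V_n$ is at most $1/2$ on the lower half of $[k\theta_n,\theta_n]$. The integrand in (7) is therefore at least $1/4$ on $E$. By (18),
$$\mathbb E[\lambda_t\mid A_t]\ge\tfrac14\delta^HQ(E)\ge\varepsilon e^{-C_2\ell^{2/3}}$$
for an absolute constant $C_2$. Now (15) and Lemma 5 give (ii), after increasing the constant.

**Step 6: Proof of (iii).** Take $H=N\lceil\ell^2\rceil$, and suppose that $\Pr(A_n)\ge1/2$. A posted-price mechanism has only one message. Its sequence of active public histories can therefore be drawn in advance, independently of the states.

Run a second copy of play with the same sequence and the same play through period $t$. In this copy, multiply each of $\xi_{t+1},\dots,\xi_n$ by $(1-7w)^{1/H}$. Suppose that $E$ occurs in the first copy. Then the second copy is either inactive at $n$, or active with the same $h_n$ and with state $(1-7w)\theta_n$. In both cases it has $\lambda_n\ge1/2$, by (14) and (17).

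The shift between the two copies has $\nu\le8/\sqrt\ell$. So (18) gives $\Pr(\lambda_n\ge1/2)\ge c_2w$ under the original law, for an absolute $c_2>0$. On this event, (15) gives $\Lambda_n\ge1/5$. In a stopping mechanism,
$$\Lambda_n\le\Pr(\tau<n+2N\mid\mathcal F_n)+e^{-2}.$$
Hence
$$\Pr(\tau<t+H+2N\mid A_t)\ge c_2w/20 .$$
This also holds when $\Pr(A_n)<1/2$. Iterating over blocks of length $H+2N\le3\ell^2/(1-\delta)$ proves (iii). ∎

## References

Abreu D, Pearce D, Stacchetti E (1990) Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

Banchio M, Yang F (2021) Dynamic pricing with limited commitment. arXiv:2102.07742.

Battaglini M (2007) Optimality and renegotiation in dynamic contracting. *Games and Economic Behavior* 60.

Bergemann D, Strack P (2015) Dynamic revenue maximization: a continuous time approach. *Journal of Economic Theory* 159.

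Bester H, Strausz R (2001) Contracting with imperfect commitment and the revelation principle: the single agent case. *Econometrica* 69.

Board S, Pycia M (2014) Outside options and the failure of the Coase conjecture. *American Economic Review* 104.

Buehler S, Eschenbaum N (2021) Dynamic monopoly pricing with multiple varieties: trading up. arXiv:2108.07146.

Chawla S, Devanur NR, Karlin A, Sivan B (2014) How to sell an app: pay-per-play or buy-it-now? arXiv:1411.1381.

Deb R, Said M (2015) Dynamic screening with limited commitment. *Journal of Economic Theory* 159.

Doval L, Skreta V (2022) Mechanism design with limited commitment. *Econometrica* 90. arXiv:1811.03579.

Harris C, Reny P, Robson A (1995) The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. *Econometrica* 63.

Kakade SM, Lobel I, Nazerzadeh H (2013) Optimal dynamic mechanism design and the virtual-pivot mechanism. *Operations Research* 61.

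Kechris AS (1995) *Classical Descriptive Set Theory*. Springer.

Kennan J (2001) Repeated bargaining with persistent private information. *Review of Economic Studies* 68.

Kruse T, Strack P (2015) Optimal stopping with private information. *Journal of Economic Theory* 159.

Laffont JJ, Tirole J (1988) The dynamics of incentive contracts. *Econometrica* 56.

Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6.

Pavan A, Segal I, Toikka J (2014) Dynamic mechanism design: a Myersonian approach. *Econometrica* 82.

Renault J, Solan E, Vieille N (2013) Dynamic sender–receiver games. *Journal of Economic Theory* 148.

Tirole J (2016) From bottom of the barrel to cream of the crop: sequential screening with positive selection. *Econometrica* 84.

Zhang T, Zhu Q (2019) On incentive compatibility in dynamic mechanism design with exit option in a Markovian environment. arXiv:1909.13720.
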